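# Exact local rates of the primal-dual algorithm for weakly convex saddle point problems under primal sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chambolle–Pock algorithm for minimizing $f+g\circ L$ when $f$ is $\rho$-weakly convex, $g$ is convex and Lipschitz, a saddle point exists, and only the primal objective is assumed sharp. Fix stepsizes in the classical range, the relaxation parameter $\theta=1$, the Lipschitz and sharpness constants, and a bound on the initial distance to a saddle point. Uniformly in $n$ and in all sufficiently small $\rho\ge0$, the worst-case error has exact order $(1/n+\rho)^{3/4}$ for the $n$th iterate and $n^{-1/2}(1/n+\rho)^{1/4}$ for the best of the first $n$ iterates. The latter becomes $1/n$ when the minimizer is unique. The worst-case displacement of the $n$th iterate has exact order $(1+\rho n)^{1/2}$. The lower bounds hold in dimension at most six and for every $\theta\in[0,1]$. For given stepsizes and arbitrarily small $\rho>0$, we also construct a problem in $\mathbb R^4$ whose iterates approach the solution set and escape to infinity.

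## 1. Introduction

We consider the problem
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Lx,y\rangle-g^*(y)\tag{1}$$
in real Hilbert spaces, with $f$ weakly convex, $g$ convex and $L$ bounded and linear. Its primal form is
$$\min_{x\in X}\ F(x):=f(x)+g(Lx).\tag{2}$$
We write $F^*$ for the optimal value and $S_P$ for the set of minimizers.

Bednarczuk, Tran and Syga (2024) analyze the algorithm of Chambolle and Pock (2011) for (1) under *inf-sharpness*, a linear growth condition in both variables. Near the saddle points they obtain three conclusions: the distance to the saddle set decreases, it decays geometrically, and the iterates converge. In their Section 6 they ask what remains if only $F$ is sharp. Their Theorem 4 gives $\operatorname{dist}(x_n,S_P)\to0$ locally, provided that the numbers $\varepsilon_n=\operatorname{dist}(y_n,\partial g(Lx_{n+1}))$ are small and square summable. This is a hypothesis on the trajectory, and no rate in $n$ is given.

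Other nonconvex analyses use compensating strong convexity (Möllenhoff et al., 2015), a weak Minty condition (Evens et al., 2023), or smoothness of $g$ (Shumaylov et al., 2024; Tapia-Riera et al., 2026). For convex problems, the last iterate has rate $O(n^{-1/2})$, and it converges linearly under metric subregularity of the full primal-dual operator (Davis, 2015; Lu and Yang, 2022).

Primal sharpness alone gives linear convergence for restarted primal-dual methods on convex problems (Colbrook, 2022; Adcock et al., 2023). It does so locally for subgradient methods on weakly convex problems (Davis et al., 2018). To our knowledge, these works leave open the rate of the unmodified algorithm under primal sharpness.

Our contribution is to determine how much of each of the three conclusions survives. We assume that $g$ is Lipschitz and that a saddle point exists, and we make no assumption on $\varepsilon_n$. With $\theta=1$, fixed stepsizes and problem constants, and all sufficiently small $\rho\ge0$, the worst cases are as follows (Corollary 1). The error can be measured by $F(x_k)-F^*$ or by $\operatorname{dist}(x_k,S_P)$.

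| Quantity | Exact worst-case order |
|---|---|
| error of $x_n$ | $n^{-3/4}+\rho^{3/4}$ |
| smallest error among $x_1,\dots,x_n$ | $n^{-3/4}+\rho^{1/4}n^{-1/2}$ |
| the same, with a unique minimizer | $n^{-1}$ |
| distance from $x_0$ to $x_n$ | $1+\sqrt{\rho n}$ |

Thus the error tends to zero on every problem of the class, but it can rise to order $\rho^{3/4}$ at an arbitrarily late time. The best-iterate exponent changes from $3/4$ to $1/2$ after about $1/\rho$ steps. For $\rho>0$ the iterates need not stay bounded (Theorem 3).

Section 2 fixes the setting. Section 3 derives the main estimate, and Section 4 proves the upper bounds. Section 5 gives matching lower bounds. Section 6 constructs single problems that are slow at every iteration.

## 2. Preliminaries

A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. We write $\zeta\in\partial_\rho f(x)$ if $f(x)$ is finite and
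$$f(x')\ge f(x)+\langle\zeta,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\qquad\text{for all }x'.$$
The indicator function of a set $\Sigma$ is $\iota_\Sigma$, and $t^+=\max\{t,0\}$.

Throughout, $\sigma,\tau>0$, $\theta\in[0,1]$, $0\le\rho\le1$ and $\sigma\rho<1$. The algorithm with primal update first generates $z_n=(x_n,y_n)$ by
$$\begin{aligned}x_n&=\operatorname*{argmin}_x\ f(x)+\langle Lx,y_{n-1}\rangle+\tfrac1{2\sigma}\|x-x_{n-1}\|^2,\\ y_n&=\operatorname{prox}_{\tau g^*}\big(y_{n-1}+\tau L(x_n+\theta(x_n-x_{n-1}))\big).\end{aligned}\tag{3}$$
The first subproblem is strongly convex. Its solution is characterized by $(x_{n-1}-x_n)/\sigma-L^*y_{n-1}\in\partial_\rho f(x_n)$.

**Definition 1 (Admissible instances).** Fix $M\ge1$ and $\mu\in(0,1]$. The class $\mathcal A(\rho)$ consists of all $(X,Y,f,g,L,z_0)$ such that:

1. $f$ is proper, lsc and $\rho$-weakly convex, $g$ is convex and $M$-Lipschitz, and $\|L\|\le1$;
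2. there is $z^*=(x^*,y^*)$ with $\mathcal L(x^*,y)\le\mathcal L(x^*,y^*)\le\mathcal L(x,y^*)$ for all $x,y$, and $D:=\|z_0-z^*\|\le M$;
3. $F(x)-F^*\ge\mu\operatorname{dist}(x,S_P)$ for all $x$.

The set $S_P$ is closed but need not be convex. Since $F=\sup_y\mathcal L(\cdot,y)$, we have $x^*\in S_P$ and
$$\mathcal L(\bar x,y)\le F^*\le\mathcal L(x,y^*)\qquad(\bar x\in S_P,\ x\in X,\ y\in Y).\tag{4}$$
We use the notation
$$d_n=\operatorname{dist}(x_n,S_P),\qquad h_n=\frac1n+\rho .$$

## 3. Lagrangian values along the iterates

In Sections 3 and 4 we take $\theta=1$, $\sigma\tau<1$ and an instance in $\mathcal A(\rho)$. In this section, constants depend only on $\sigma$ and $\tau$.

Following He and Yuan (2012), we use the operator
$$P=\begin{pmatrix}I/\sigma&-L^*\\-L&I/\tau\end{pmatrix}$$
and the equivalent norm $\|z\|_P^2=\langle Pz,z\rangle$. Put
$$(\xi_n,\eta_n)=z_n-z_{n-1},\qquad r_n=\|z_n-z_{n-1}\|_P,\qquad s_n=\|z_n-2z_{n-1}+z_{n-2}\|_P,$$
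$$(u_n,v_n)=-P(z_n-z_{n-1})=\big(L^*\eta_n-\xi_n/\sigma,\ L\xi_n-\eta_n/\tau\big).$$
The norms of $\xi_n,\eta_n,u_n,v_n$ are at most $Cr_n$, and those of their successive differences are at most $Cs_n$.

The optimality conditions in (3) read $u_n-L^*y_n\in\partial_\rho f(x_n)$ and $v_n+Lx_n\in\partial g^*(y_n)$. Equivalently, for all $x$ and $y$,
$$\mathcal L(x,y_n)\ge\mathcal L(x_n,y_n)+\langle u_n,x-x_n\rangle-\tfrac\rho2\|x-x_n\|^2,\tag{5}$$
$$\mathcal L(x_n,y)\le\mathcal L(x_n,y_n)+\langle v_n,y_n-y\rangle.\tag{6}$$
For $n\ge1$, define
$$\ell_n=F^*-\mathcal L(x_n,y_n),\qquad \varphi_n=\|u_n\|d_n+\tfrac\rho2d_n^2,$$
$$W_n=\mathcal L(x_n,y^*)-F^*+\tfrac1{2\tau}\|y_n-y^*\|^2\ge0 .$$

We first collect one-step estimates. For $\rho=0$, inequality (9) and the first part of (10) are standard; see Lu and Yang (2022).

**Proposition 1.** *For $n\ge1$ and $\bar x\in S_P$,*
$$0\le F^*-\mathcal L(\bar x,y_n)\le\ell_n+\langle u_n,x_n-\bar x\rangle+\tfrac\rho2\|x_n-\bar x\|^2,\tag{7}$$
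$$-\ell_n\le\varphi_n,\qquad F(x_n)-F^*\le2M\|v_n\|+\varphi_n,\tag{8}$$
$$2(\mathcal L(x_n,y^*)-F^*)+r_n^2+\|z_n-z^*\|_P^2\le\|z_{n-1}-z^*\|_P^2+\rho\|x_n-x^*\|^2.\tag{9}$$
*For $n\ge2$,*
$$r_n^2+s_n^2\le r_{n-1}^2+2\rho\|\xi_n\|^2,\qquad\langle L\xi_n,\eta_n\rangle\le C(s_nr_n+\rho r_n^2),\tag{10}$$
$$\|\eta_n\|^2\le\tau(\ell_{n-1}-\ell_n)+C(\|\xi_n\|^2+s_n^2),\tag{11}$$
$$\ell_n\le W_{n-1}-W_n.\tag{12}$$

**Proof.** Inequalities (4) and (5) give (7). Letting $\|x_n-\bar x\|$ tend to $d_n$ gives $-\ell_n\le\varphi_n$. The domain of $g^*$ lies in the ball of radius $M$, so taking the supremum over $y$ in (6) completes (8). Adding (5) at $x^*$ and (6) at $y^*$, and using (4), gives (9).

The subgradient inequalities at the indices $n-1$ and $n$ yield
$$\langle u_n-u_{n-1}-L^*\eta_n,\xi_n\rangle\ge-\rho\|\xi_n\|^2,\qquad\langle v_n-v_{n-1}+L\xi_n,\eta_n\rangle\ge0.$$
Their sum gives the first part of (10). The first inequality alone gives the second part.

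Next, use (6) at $y_{n-1}$, and (5) with index $n-1$ at $x_n$. We obtain
$$\begin{aligned}\ell_{n-1}-\ell_n&\ge-\langle v_n,\eta_n\rangle+\langle u_{n-1},\xi_n\rangle-\tfrac\rho2\|\xi_n\|^2\\&=\tfrac1\tau\|\eta_n\|^2-\big(\tfrac1\sigma+\tfrac\rho2\big)\|\xi_n\|^2-\langle u_n-u_{n-1},\xi_n\rangle,\end{aligned}$$
which implies (11).

Finally, (4) and (6) give
$$\ell_n\le\langle v_n,y_n-y^*\rangle=\langle L\xi_n,y_{n-1}-y^*\rangle+\langle L\xi_n,\eta_n\rangle-\tfrac1\tau\langle\eta_n,y_n-y^*\rangle.$$
Comparing $x_n$ with $x_{n-1}$ in the primal subproblem gives
$$\langle L\xi_n,y_{n-1}-y^*\rangle\le\mathcal L(x_{n-1},y^*)-\mathcal L(x_n,y^*)-\tfrac1{2\sigma}\|\xi_n\|^2.$$
Together these yield $\ell_n\le W_{n-1}-W_n-\frac12r_n^2$. ∎

The next estimate is the main step. By (10), the velocity of the iterates changes slowly. We therefore test (7) at a minimizer close to the position occupied $T$ steps earlier. This multiplies the primal velocity by $T$ and leaves $\ell_n$ unchanged.

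Set $\chi=1$ in general. If $S_P$ is a singleton, we may set $\chi=0$.

**Proposition 2.** *There are $c_1\in(0,1]$ and $C_1\ge1$ such that, for all integers $1\le a\le N$ and $T\ge1$ with $\rho T^2\le c_1$,*
$$\sum_{k=a}^Nr_k^2\le C_1\Big(T^2r_a^2+\ell_a^++\frac\chi T\sum_{k=a}^N\ell_k^++\frac1{T^2}\sum_{k=a}^Nd_k^2\Big).\tag{13}$$

**Proof.** With sums over $a\le k\le N$, put
$$R^2=\sum r_k^2,\qquad E^2=\sum d_k^2,\qquad\Lambda=\sum\ell_k^+,$$
$$\Theta^2=r_a^2+\rho R^2,\qquad G^2=T^2\Theta^2+E^2/T^2.$$
Summing (10) gives
$$\max_{a\le k\le N}r_k^2+\sum_{k=a+1}^Ns_k^2\le C\Theta^2.\tag{14}$$

For $a+T\le k\le N$, choose $\bar x_k\in S_P$ with $\|x_{k-T}-\bar x_k\|\le2d_{k-T}$, and write
$$x_k-\bar x_k=T\xi_k+e_k.$$
Since $x_k-x_{k-T}-T\xi_k=\sum_{j=k-T+1}^k(\xi_j-\xi_k)$, we have
$$\|e_k\|\le2d_{k-T}+CT\sum_{j=k-T+2}^ks_j.$$
Each $s_j$ occurs for at most $T$ values of $k$. Cauchy–Schwarz and (14) therefore give
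$$\sum_{k=a+T}^N\|e_k\|^2\le C(E^2+T^4\Theta^2)=CT^2G^2.$$

We claim that
$$\sum_{k=a}^N\|\xi_k\|^2\le C\big(\chi\Lambda/T+RG+G^2\big).\tag{15}$$
The indices $k<a+T$ contribute at most $CT\Theta^2\le CG^2$. If $S_P$ is a singleton, then $T\|\xi_k\|\le d_k+\|e_k\|$ for the other indices, and (15) follows with $\chi=0$.

In general, (7) at $\bar x_k$ gives
$$-T\langle u_k,\xi_k\rangle\le\ell_k+\|u_k\|\|e_k\|+\rho T^2\|\xi_k\|^2+\rho\|e_k\|^2.$$
We have $\|\xi_k\|^2/\sigma=-\langle u_k,\xi_k\rangle+\langle L\xi_k,\eta_k\rangle$. Hence (10) and $\rho T\le1$ imply
$$\|\xi_k\|^2\le C\Big(\frac{\ell_k^+}T+r_k\Big(\frac{\|e_k\|}T+s_k\Big)+\rho Tr_k^2+\frac{\|e_k\|^2}{T^2}\Big).$$
Summing and using $\rho TR^2\le G^2$ proves (15).

For the dual increments, sum (11) over $a<k\le N$. By (8) and (14), the terminal value satisfies
$$-\ell_N\le\varphi_N\le C\Theta E+\rho E^2\le CG^2.$$
Also $\|\eta_a\|^2\le CG^2$. Together with (15), this gives
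$$R^2\le C\big(\ell_a^++\chi\Lambda/T+RG+G^2\big).$$
Young's inequality absorbs $RG$. Since $G^2=T^2r_a^2+E^2/T^2+\rho T^2R^2$, the remaining multiple of $R^2$ is absorbed when $c_1$ is small. ∎

## 4. Convergence under sharpness of the primal objective

Define the weights $w_n=h_n^{-1/2}$ when $\chi=1$, and $w_n=n$ when $\chi=0$. In both cases $(w_n)$ is nondecreasing, $w_n\le n$ and $w_{2n}\le2w_n$.

**Theorem 1.** *Let $\theta=1$ and $\sigma\tau<1$. There are $\rho_0>0$ and $C$, depending only on $\sigma,\tau,M,\mu$, such that for $0\le\rho\le\rho_0$ every instance in $\mathcal A(\rho)$ satisfies*
$$\sum_{n\ge1}w_n\,(F(x_n)-F^*)^2+\sup_n\|y_n-y^*\|^2\le CD^2.\tag{16}$$
*Moreover, for all $n\ge1$,*
$$F(x_n)-F^*\le CD\,h_n^{3/4},\qquad\|x_n-x_0\|\le CD\sqrt{1+\rho n}.\tag{17}$$

**Proof.** We start with $\rho_0\le\min\{1,1/(2\sigma)\}$ and decrease it finitely many times. No other constant depends on it.

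*Step 1: an error bound holds along the whole trajectory.* Choose $\bar r>0$ such that $r_n\le\bar r$ implies $\|u_n\|\le\mu/4$. Call $n$ *good* if $r_n\le\bar r$ and $\rho d_n\le\mu/2$. For good $n$ we have $\varphi_n\le\mu d_n/2$, so sharpness and (8) give $d_n\le4M\|v_n\|/\mu$. Thus, for a constant $K$,
$$d_n^2+\varphi_n\le Kr_n^2\qquad\text{for good }n.\tag{18}$$
Fix an integer $T_0\ge2C_1K$, and require $\rho_0T_0^2\le c_1$. Since $\ell_k^+\le\ell_k+\varphi_k$, inequality (12) gives
$$W_N+\sum_{k=a+1}^N\ell_k^+\le W_a+\sum_{k=a+1}^N\varphi_k\qquad(1\le a\le N).\tag{19}$$

Iterating (9) gives constants $c_0,C_0>0$ such that
$$\|z_n-z^*\|^2+W_n+\sum_{k=1}^nr_k^2\le C_0D^2\qquad\text{whenever }\rho n\le c_0.$$
Fix $n_0\ge2$ with $C_0M^2/(n_0-1)\le\bar r^2/4$. For small $\rho_0$ there is then a good index $a\in[2,n_0]$ with $r_a\le\bar r/2$. By (12), $\ell_a^+\le W_{a-1}\le C_0D^2$.

Suppose that $a,\dots,N$ are good. Apply (13) with $T=T_0$, and use (18) and (19). We obtain
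$$\sum_{k=a}^Nr_k^2\le2C_1\big(T_0^2r_a^2+2\ell_a^++W_a\big)\le CD^2.$$
By (10), $r_{N+1}^2\le r_a^2+C\rho(D^2+r_{N+1}^2)$. Hence $r_{N+1}\le\bar r$ for small $\rho_0$. Also $d_{N+1}\le d_N+\|\xi_{N+1}\|\le C\bar r$, so $N+1$ is good if $\rho_0$ is small. These restrictions on $\rho_0$ do not depend on $N$. By induction, every $n\ge a$ is good.

In particular $d_n\le C$ for all $n\ge1$, and we may assume $\rho d_n\le\mu/2$. Now (8) gives $F(x_n)-F^*\le Cr_n+\mu d_n/4$. Sharpness and (19) then yield
$$\mu d_n\le F(x_n)-F^*\le Cr_n,\qquad\sum_{n\ge1}r_n^2+\sum_{n\ge2}\ell_n^++\sup_{n\ge1}W_n\le CD^2.\tag{20}$$

*Step 2: the weighted sum.* Put $\epsilon^2=\min\{c_1,1/(8C_1)\}$. For $m$ a power of two, set
$$T=\lfloor\epsilon h_m^{-1/2}\rfloor,\qquad Q_m=\sum_{m\le k<2m}r_k^2,\qquad\Lambda_m=\sum_{m\le k<4m}\ell_k^+.$$
Then $\rho T^2\le c_1$ and $2C_1T^2/m\le1/4$. Choose a power of two $m_0\ge n_0$, and decrease $\rho_0$, so that $T\ge T_0$ for all $m\ge m_0$.

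Apply (13) with $N=4m-1$, absorb its last sum by (18), and average over $a\in[m,2m)$. This gives
$$Q_{2m}\le\tfrac14Q_m+2C_1\Big(\frac1m+\frac\chi T\Big)\Lambda_m.$$
Since $w_m(1/m+\chi/T)\le C$, it follows that
$$w_{2m}Q_{2m}\le\tfrac12w_mQ_m+C\Lambda_m.$$
Summing over $m=m_0,2m_0,\dots$ and using (20), we obtain
$$\sum_{n\ge1}w_nr_n^2\le CD^2.\tag{21}$$
Together with (20), this proves (16).

*Step 3: the last iterate.* There are at least $1/(2h_n)$ indices $k$ with $0\le n-k<1/(2h_n)$. They satisfy $k>n/2$ and $\rho(n-k)\le1/2$. By (10), $r_j^2\le(1-C\rho)^{-1}r_{j-1}^2$, so $r_n^2\le Cr_k^2$ for these indices. Now (21) with $\chi=1$ gives $h_n^{-3/2}r_n^2\le CD^2$. By (20), this is the first part of (17).

*Step 4: the displacement.* Fix $\bar x\in S_P$ and put $H_k=F^*-\mathcal L(\bar x,y_k)\ge0$. For $k\ge2$, the subgradient inequality for $g^*$ at $y_{k-1}$ gives
$$H_k-H_{k-1}\ge\langle v_{k-1}+L(x_{k-1}-\bar x),\eta_k\rangle.$$
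By the formula for $u_k$, it follows that
$$\langle u_k,x_k-\bar x\rangle\le\frac{\|x_{k-1}-\bar x\|^2-\|x_k-\bar x\|^2}{2\sigma}+H_k-H_{k-1}+\langle L\xi_k-v_{k-1},\eta_k\rangle.$$
When we insert this in (7), $H_k$ cancels, and
$$(1-\sigma\rho)\|x_k-\bar x\|^2\le\|x_{k-1}-\bar x\|^2+\pi_k,\qquad\pi_k=2\sigma\ell_k^++C(r_k^2+r_{k-1}^2).$$
Let $1\le a<N$ with $\rho(N-a)\le2$, and choose $\bar x$ with $\|x_a-\bar x\|\le2d_a$. Iterating the last inequality gives
$$\|x_N-x_a\|^2\le C\Big(d_a^2+\sum_{k=a+1}^N\pi_k\Big).$$
Split $[1,n]$ into at most $1+\rho n$ such intervals. By (20), the right-hand sides add up to at most $CD^2$. Cauchy–Schwarz and $\|x_1-x_0\|\le CD$ complete the proof. ∎

**Remark 1.** The restriction on $\rho$ can be met by choosing the stepsizes and the starting point. Substitute $x=\sigma x'$ and replace $f,g$ by $f(\sigma\cdot)/\sigma$ and $g(\sigma\cdot)/\sigma$. This preserves $L$, $y$ and the Lipschitz and sharpness constants, and turns $(\sigma,\tau,\rho)$ into $(1,\sigma\tau,\sigma\rho)$. Theorem 1 therefore applies to a problem with any modulus, provided that $\sigma\tau<1$ is fixed, $\sigma$ is small, and $\|x_0-x^*\|^2/\sigma^2+\|y_0-y^*\|^2\le M^2$.

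## 5. Lower bounds

In this section $\theta\in[0,1]$ is arbitrary, and we do not require $\sigma\tau<1$. Constants, including a sufficiently small $\epsilon>0$, depend only on $\sigma$ and $\tau$. We identify $\mathbb C$ with $\mathbb R^2$.

We prescribe a trajectory and recover $f$ as a supremum of minorants, as in convex interpolation (Taylor et al., 2017). The additional requirement is that all minorants be nonpositive on the intended solution set. This makes the problem sharp without changing the trajectory.

**Lemma 1.** *Let $LL^*=I$ and $\Pi=I-L^*L$. Let $(x_k,y_k)_{k\ge0}$ be a finite or infinite sequence with $\|y_k\|\le1$, $\|Lx_0\|^2+\|y_0\|^2\le1$ and*
$$y_k=y_{k-1}+\tau L(x_k+\theta(x_k-x_{k-1})).$$
*For $k\ge1$ let $f_k\ge0$, and put*
$$\zeta_k=\frac{x_{k-1}-x_k}\sigma-L^*y_{k-1},\qquad m_k(x)=f_k+\langle\zeta_k,x-x_k\rangle-\tfrac\rho2\|x-x_k\|^2.$$
*Suppose that $m_k(x_j)\le f_j$ for all $j,k\ge1$, and that every $m_k$ is nonpositive on $\Sigma=\overline{\operatorname{conv}}\{\Pi x_j:j\ge0\}$. Then*
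$$f=\max\{0,\sup_km_k\}+\iota_\Sigma\circ\Pi,\qquad g=\|\cdot\|$$
*define an instance in $\mathcal A(\rho)$, even with $M=\mu=1$. It has $S_P=\Sigma$, its iterates are $(x_k,y_k)$, and $d_k=\|Lx_k\|$.*

**Proof.** The function $f$ is lsc, $\rho$-weakly convex and nonnegative, and it vanishes on $\Sigma\subset\ker L$. The operator $\Pi$ is the orthogonal projection onto $\ker L$. Hence, for $x\in\operatorname{dom}f$,
$$\operatorname{dist}(x,\Sigma)=\|x-\Pi x\|=\|Lx\|\le F(x).$$
Thus $S_P=\Sigma$ and $F$ is sharp with constant one. Since $g^*$ is the indicator of the unit ball, $(\Pi x_0,0)$ is a saddle point, at distance at most one from $z_0$.

We have $f\ge m_k$ with equality at $x_k$. So $\zeta_k\in\partial_\rho f(x_k)$, which characterizes the primal update. The dual update is the projection onto the unit ball, and it leaves $y_k$ fixed. ∎

### 5.1. A damped or amplified rotation

Slow rotations are a familiar source of lower bounds for splitting methods (Davis and Yin, 2016; Applegate et al., 2023). On their own they have a small sharpness constant. We add a second coordinate so that Lemma 1 applies.

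Let $\nu=\sigma\tau\omega^2$ with $\omega>0$, and consider the recursion
$$a_k-a_{k-1}+\sigma\omega\beta_{k-1}=\gamma a_k,\qquad\beta_k-\beta_{k-1}=\tau\omega\big(a_k+\theta(a_k-a_{k-1})\big).\tag{22}$$
It has the solutions
$$a_k=a_0(1+\kappa)^k,\qquad\beta_k=\tau\omega\,\frac{1+(1+\theta)\kappa}{\kappa}\,a_k,$$
where
$$(1-\gamma)\kappa^2+((1+\theta)\nu-\gamma)\kappa+\nu=0.\tag{23}$$
If $0<\nu\le1/16$ and $0\le\gamma\le3\nu$, the discriminant is at most $4\nu^2-4(1-3\nu)\nu<0$. The roots are then conjugate, with $|\kappa|^2=\nu/(1-\gamma)$. Consequently
$$|1+\kappa|^2=\frac{1-\theta\nu}{1-\gamma},\qquad|a_k-a_{k-1}|\le2\sqrt\nu\,|a_{k-1}|,\qquad|\beta_k|\le2\sqrt{\tau/\sigma}\,|a_k|.\tag{24}$$

Take $Y=\mathbb C\times\mathbb R$, $X=Y\times Y$ and $A=\operatorname{diag}(\omega,\omega')$ with $0<\omega,\omega'\le1$. As in O'Connor and Vandenberghe (2020), the operator
$$L(x,x')=Ax+(I-A^2)^{1/2}x'$$
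satisfies $LL^*=I$. We place $x_k=(a_k,t_k)$ in the first factor of $X$.

We set $f_k=q(x_k)$ for a function $q$ on $Y$ such that $(x_{k-1}-x_k)/\sigma-Ay_{k-1}\in\partial_\rho q(x_k)$. This guarantees $m_k(x_j)\le f_j$. The first component $(\bar a,\bar t)$ of any $\bar x\in\Sigma$ lies in $(I-A^2)\operatorname{conv}\{x_j\}$. Since $L\bar x=0$,
$$\begin{aligned}\sigma m_k(\bar x)\le{}&\sigma f_k+\langle x_k-x_{k-1}+\sigma Ay_{k-1},x_k\rangle\\&-\langle x_k-x_{k-1},(\bar a,\bar t)\rangle-\tfrac{\sigma\rho}2(t_k-\bar t)^2.\end{aligned}\tag{25}$$

**Proposition 3.** *For every $n\ge1$ there is an instance in $\mathcal A(\rho)$ with $X=\mathbb R^6$ and*
$$\min_{0\le k\le n}d_k\ge c\,n^{-1/2}h_n^{1/4}.$$
*There is also one with a unique minimizer and $\min_{0\le k\le n}d_k\ge c/n$.*

**Proof.** Take
$$\nu=\epsilon h_n,\qquad\gamma=\theta\epsilon\rho,\qquad\omega'=1,\qquad a_0=R,\qquad R^2=\frac{\epsilon}{n\sqrt{h_n}}\le\epsilon.$$
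By (24), $1-2\epsilon/n\le|1+\kappa|^2\le1$. Hence $R/2\le|a_k|\le R$ for $k\le n$. Put
$$t_k=\epsilon/n,\qquad\alpha_k=-\tfrac12+k\tau\epsilon/n,\qquad y_k=(\beta_k,\alpha_k)\qquad(0\le k\le n).\tag{26}$$
For small $\epsilon$ we have $\alpha_k\le-1/4$, and the norm conditions of Lemma 1 hold. The function
$$q(a,t)=\frac\gamma{2\sigma}(R^2-|a|^2)+\iota_{\{\epsilon/n\}}(t)$$
has the required subgradients, by (22) and $\gamma\le\sigma\rho$. Also $q(x_k)\ge0$. From (25),
$$\sigma m_k(\bar x)\le\gamma R^2+2\sqrt\nu R^2-\frac{\sigma\epsilon}{4n}\le\frac{3\epsilon^{3/2}}n-\frac{\sigma\epsilon}{4n}\le0.$$
Lemma 1 applies, and $d_k\ge\omega R/2\ge cn^{-1/2}h_n^{1/4}$.

Taking $R=0$ instead gives $\Pi x_k=0$. Then $S_P=\{0\}$ and $d_k=\epsilon/n$. ∎

When $\rho>0$, both coordinates can grow geometrically from an arbitrarily small size.

**Proposition 4.** *For every $\rho>0$ and $n\ge1$ there is an instance in $\mathcal A(\rho)$ with $X=\mathbb R^6$, $d_n\ge c\rho^{3/4}$, and $d_k=(1+\epsilon\rho)^{k-n}d_n$ for $0\le k\le n$.*

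**Proof.** Let $\nu=\epsilon\rho\le1/16$ and $\gamma=1-(1-\theta\nu)/(1+\nu)^2$. Then $0\le\gamma\le3\nu$ and $|1+\kappa|=1+\nu$.

For the second coordinate we use (22) with the parameters
$$\nu'=\sigma\tau\omega'^2=\frac{\nu^2}{16},\qquad\gamma'=\frac\nu{1+\nu}\Big(1+\frac{1+(1+\theta)\nu}{16}\Big)\le\frac98\nu.$$
For these parameters, (23) has the real root $\nu$. Let $(t_k,\beta_k')$ be the corresponding solution with $t_k=\epsilon(1+\nu)^{k-n}$. It satisfies $|\beta_k'|\le\sqrt{\tau/\sigma}\,t_k$.

Scale the first coordinate so that $|a_k|^2=\sqrt\nu\,t_k^2/32$. Put
$$y_k=(\beta_k,\beta_k'-\tfrac12),\qquad q(a,t)=\frac{\omega'}2t-\frac{\gamma|a|^2+\gamma't^2}{2\sigma}.$$
For small $\epsilon$ the norm conditions hold and $3\nu\le\sigma\rho$, so $q$ has the required subgradients. Moreover,
$$q(x_k)\ge\nu t_k\Big(\frac1{8\sqrt{\sigma\tau}}-\frac{t_k}\sigma\Big)\ge0.$$

All $x_j$ lie in the convex cone $\{t\ge0,\ |a|^2\le\sqrt\nu\,t^2/32\}$. Since $\omega'\le\omega$, so does $(\bar a,\bar t)$. The terms linear in $t_k$ alone cancel in (25), and we obtain
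$$\begin{aligned}\sigma m_k(\bar x)&\le\tfrac\gamma2|a_k|^2+2\sqrt\nu\,|a_k||\bar a|+\tfrac{\gamma'}2t_k^2-\tfrac\nu{1+\nu}t_k\bar t-\nu(t_k-\bar t)^2\\&\le\nu\big[\tfrac58t_k^2-\tfrac78t_k\bar t-(t_k-\bar t)^2\big]\\&=-\nu\big[\tfrac38t_k^2-\tfrac98t_k\bar t+\bar t^{\,2}\big]\le0.\end{aligned}$$
The last step uses $81/64<3/2$. Lemma 1 gives $d_k=\|Ax_k\|=(1+\nu)^{k-n}d_n$ and $d_n\ge\omega|a_n|\ge c\rho^{3/4}$. ∎

### 5.2. A helix around the solution set

Let $\rho>0$, $\omega=\epsilon\rho$, $X=\mathbb R\times\mathbb C\times\mathbb R$ and $L(a,b,t)=(b,t)$. Let $(B_k)_{k\ge-1}$ be positive numbers with
$$1\le B_{k-1}/B_k\le1+\omega^3.\tag{27}$$
Put $p_k=B_ke^{ik\omega}$ and, for $k\ge0$,
$$a_k=\sqrt{\sigma\tau}\,\omega\sum_{l=1}^kB_l,\qquad b_k=p_k-p_{k-1},\qquad\beta_k=\tau(p_k+\theta b_k).$$
We take $x_k=(a_k,b_k,t_k)$ and $y_k=(\beta_k,\alpha_k)$, where the real sequences $(t_k),(\alpha_k)$ satisfy $\alpha_k-\alpha_{k-1}=\tau(t_k+\theta(t_k-t_{k-1}))$. The dual recursion of Lemma 1 then holds. Denote the last component of $\zeta_k$ by
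$$\phi_k=(t_{k-1}-t_k)/\sigma-\alpha_{k-1}.$$

**Lemma 2.** *There is $C_2$, independent of $\epsilon$, such that for small $\epsilon$ both conditions on $m_k$ in Lemma 1 hold whenever*
$$f_j\ge f_k+\phi_k(t_j-t_k),\qquad\phi_kt_k-f_k\ge C_2\omega B_k^2\qquad(j,k\ge1).\tag{28}$$

**Proof.** A hat denotes the $(a,b)$ components. By (27),
$$b_k=(i\omega+O(\omega^2))p_k,\qquad b_k-b_{k-1}=(-\omega^2+O(\omega^3))p_k,$$
$$\hat\zeta_k=-\big(\sqrt{\tau/\sigma}\,\omega B_k,\ \tau(1+O(\omega))p_k\big).$$
Therefore, for $k,l\ge1$,
$$\langle\hat\zeta_k,\hat x_l-\hat x_{l-1}\rangle=\tau\omega^2B_kB_l\big(\cos(\omega(l-k))-1+O(\omega)\big).$$
Fix $j\ne k$ and put $J=\min\{|j-k|,\lceil1/\omega\rceil\}$. For $\min\{j,k\}<l\le\max\{j,k\}$, the last bracket is $O(\omega J)$. Summing over these $l$ gives
$$|\langle\hat\zeta_k,\hat x_j-\hat x_k\rangle|\le C\omega^2B_kJ\,|a_j-a_k|.$$
By (27), the $J$ indices of this range closest to $k$ satisfy $B_l\ge B_k/2$. Thus $\omega B_kJ\le C|a_j-a_k|$, and for small $\epsilon$,
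$$|\langle\hat\zeta_k,\hat x_j-\hat x_k\rangle|\le C\omega(a_j-a_k)^2\le\tfrac\rho2(a_j-a_k)^2.$$
With the first part of (28), this gives $m_k(x_j)\le f_j$.

For every $a\in\mathbb R$, completing the square gives
$$\langle\hat\zeta_k,(a,0)-\hat x_k\rangle-\tfrac\rho2(a-a_k)^2\le\frac{\tau\omega^2B_k^2}{2\sigma\rho}+C\omega B_k^2\le C_2\omega B_k^2.$$
The second part of (28) now shows that $m_k\le0$ on $\ker L$. ∎

**Proposition 5.** *For every $n\ge1$ there is an instance in $\mathcal A(\rho)$ with $\dim X\le4$ and $\|x_n-x_0\|\ge c\sqrt{1+\rho n}$.*

**Proof.** If $\rho n<1$, take $f=g=|\cdot|$ on $\mathbb R$, $L=0$ and $z_0=(1,0)$. Then $|x_n-x_0|\ge\min\{\sigma,1\}$.

If $\rho n\ge1$, use the helix with $t_k,\alpha_k$ from (26), $f_k=0$ and $B_k^2=\epsilon/(\rho n)\le\epsilon$. For small $\epsilon$ the norm conditions hold, and
$$\phi_kt_k\ge\frac\epsilon{4n}\ge\frac{C_2\epsilon^2}n=C_2\omega B_k^2.$$
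Lemmas 1 and 2 apply, and $\|x_n-x_0\|\ge a_n=\sqrt{\sigma\tau}\,\epsilon^{3/2}\sqrt{\rho n}$. ∎

**Corollary 1.** *Let $\theta=1$ and $\sigma\tau<1$, and let $\rho_0$ be as in Theorem 1. For $n\ge1$ and $0\le\rho\le\rho_0$, with implied constants depending only on $\sigma,\tau,M,\mu$,*
$$\sup_{\mathcal A(\rho)}d_n\asymp h_n^{3/4},\qquad\sup_{\mathcal A(\rho)}\min_{1\le k\le n}d_k\asymp n^{-1/2}h_n^{1/4},\qquad\sup_{\mathcal A(\rho)}\|x_n-x_0\|\asymp\sqrt{1+\rho n}.$$
*Over instances with a unique minimizer, the second supremum has order $1/n$. The same orders hold with $F(x_k)-F^*$ in place of $d_k$.*

**Proof.** The upper bounds follow from Theorem 1, since $\sum_{k\le n}w_k\ge nw_n/4$. The lower bounds are Propositions 3–5; for the first we use $h_n^{3/4}\le n^{-3/4}+\rho^{3/4}$. The inequality $\mu d_k\le F(x_k)-F^*$ gives both versions of the statement. ∎

## 6. Examples that are slow at every iteration

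The instances of Section 5 depend on the horizon $n$. We now show that (16) describes exactly which monotone lower bounds a single instance can have. The direct-sum device is the one used by Davis and Yin (2016).

**Theorem 2.** *Let $\theta=1$, $\sigma\tau<1$ and $0\le\rho\le\rho_0$. Let $(\psi_n)$ be positive and nonincreasing. Some instance in $\mathcal A(\rho)$ satisfies $\inf_{n\ge1}d_n/\psi_n>0$ if and only if*
$$\sum_n\sqrt n\,\psi_n^2<\infty\quad\text{when }\rho=0,\qquad\qquad\sum_n\psi_n^2<\infty\quad\text{when }\rho>0.$$
*For instances with a unique minimizer, the condition is $\sum_nn\psi_n^2<\infty$ in both cases.*

**Proof.** Each condition says that $\sum w_n\psi_n^2<\infty$, so necessity follows from (16).

Conversely, for $j\ge0$ take the appropriate instance of Proposition 3 with horizon $2^{j+1}$. Denote its data by $f^{(j)},L^{(j)},\Sigma^{(j)},z_0^{(j)}$. Up to the horizon its errors are at least $c(2^jw_{2^j})^{-1/2}$, and $\Sigma^{(j)}$ lies in the unit ball. For $\delta>0$ put
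$$\lambda_j=\delta\,(2^jw_{2^j})^{1/2}\psi_{2^j}.$$
Condensation shows that $\sum\lambda_j^2<\infty$. On the Hilbert direct sums, define
$$f(x)=\sum_j\lambda_j^2f^{(j)}(x^{(j)}/\lambda_j),\qquad L=\bigoplus_jL^{(j)},\qquad g=\|\cdot\|,\qquad z_0=(\lambda_jz_0^{(j)})_j.$$

The function $f$ is lsc, nonnegative and $\rho$-weakly convex. It vanishes on $\Sigma=\prod_j\lambda_j\Sigma^{(j)}$, and $\Pi x\in\Sigma$ for every $x\in\operatorname{dom}f$. As in Lemma 1, $F$ is sharp with constant one, $S_P=\Sigma$, and $(\Pi x_0,0)$ is a saddle point with $D^2\le\sum\lambda_j^2$. The minimizer is unique if it is unique in every block.

For small $\delta$ the instance is admissible, and (16) gives $\|y_n\|<1$ for all $n$. The dual projection is then never active, so (3) splits into blocks. Up to its horizon, block $j$ follows $\lambda_j$ times its prescribed trajectory. Hence $d_n\ge c\delta\psi_{2^j}\ge c\delta\psi_n$ for $2^j\le n<2^{j+1}$. ∎

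For $\rho>0$, exponents arbitrarily close to $1/2$ already occur in dimension four, together with divergence of the iterates.

**Theorem 3.** *Let $\sigma,\tau>0$, $\theta\in[0,1]$, $0<\rho\le1$, $\sigma\rho<1$ and $0<\delta<1/2$. There is an instance in $\mathcal A(\rho)$ with $X=\mathbb R^4$, whose solution set is a half-line, such that $d_n\to0$ and*
$$d_n\ge c\,n^{-1/2-\delta},\qquad\|x_n\|\ge c\,n^{1/2-\delta}\qquad(n\ge1).$$
*Here $c>0$ depends on $\sigma,\tau,\rho,\delta$.*

**Proof.** Use the helix with
$$B_k=(k+k_0)^{-1/2-\delta},\qquad t_k=(k+k_0)^{-1-\delta},\qquad\alpha_k=-\tau\sum_{l>k}\big(t_l+\theta(t_l-t_{l-1})\big).$$
Take $k_0$ so large that (27) holds, each summand lies in $[t_l/2,t_l]$, and $\|Lx_0\|$ and all $\|y_k\|$ are at most $1/2$.

The numbers $\phi_k$ are positive. Since $(t_k)$ is a convex sequence, $\phi_k-\phi_{k+1}\ge\tau t_k/2$. Define
$$f_k=\sum_{l\ge k}\phi_l(t_l-t_{l+1})\ge0.$$
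Monotonicity of $(\phi_k)$ gives the first part of (28). Summation by parts gives
$$\phi_kt_k-f_k=\sum_{l\ge k}(\phi_l-\phi_{l+1})t_{l+1}\ge\frac\tau2\sum_{l>k}t_l^2\ge\frac\tau{16}B_k^2.$$
This is the second part of (28) once $C_2\epsilon\le\tau/16$. Lemmas 1 and 2 therefore apply.

We obtain $\omega B_n/2\le d_n\le2\omega B_n+t_n$ and $\|x_n\|\ge a_n\ge\sqrt{\sigma\tau}\,\omega nB_n$. In particular $a_n\to\infty$, so $S_P=[0,\infty)\times\{0\}\times\{0\}$. ∎

**Remark 2.** In this example $Lx_{n+1}\ne0$ and $\|y_n\|\le1/2$, so $\varepsilon_n\ge1/2$ for all $n$. For $\theta=1$, $\sigma\tau<1$ and $0<\rho\le\rho_0$, it is covered by Theorem 1 but not by Theorem 4 of Bednarczuk, Tran and Syga (2024). Their theorem, in turn, needs neither a saddle point nor a Lipschitz $g$.

**Remark 3.** Our upper bounds are proved only for $\theta=1$ and the update order in (3). For a unique minimizer and $\rho>0$, we have determined the best-iterate rate but not the exact last-iterate rate.

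## References

Adcock, B., Colbrook, M.J., Neyra-Nesterenko, M., 2023. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.

Applegate, D., Hinder, O., Lu, H., Lubin, M., 2023. Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. 201, 133–184.

Bednarczuk, E.M., Tran, T.H., Syga, M., 2024. Primal-dual algorithm for weakly convex functions under sharpness conditions. arXiv:2410.20977 (whose numbering we use). Published in European J. Oper. Res. 334 (2026), 735–750.

Chambolle, A., Pock, T., 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision 40, 120–145.

Colbrook, M.J., 2022. WARPd: a linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. SIAM J. Imaging Sci. 15, 1539–1575.

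Davis, D., 2015. Convergence rate analysis of primal-dual splitting schemes. SIAM J. Optim. 25, 1912–1943.

Davis, D., Drusvyatskiy, D., MacPhee, K.J., Paquette, C., 2018. Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl. 179, 962–982.

Davis, D., Yin, W., 2016. Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer, 115–163.

Evens, B., Latafat, P., Patrinos, P., 2023. Convergence of the Chambolle–Pock algorithm in the absence of monotonicity. arXiv:2312.06540.

He, B., Yuan, X., 2012. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5, 119–149.

Lu, H., Yang, J., 2022. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061.

Möllenhoff, T., Strekalovskiy, E., Moeller, M., Cremers, D., 2015. The primal-dual hybrid gradient method for semiconvex splittings. SIAM J. Imaging Sci. 8, 827–857.

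O'Connor, D., Vandenberghe, L., 2020. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. Math. Program. 179, 85–108.

Shumaylov, Z., Budd, J., Mukherjee, S., Schönlieb, C.-B., 2024. Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation. ICML, PMLR 235, 45286–45314.

Tapia-Riera, G., Castera, C., Papadakis, N., 2026. On the Chambolle–Pock method for weakly convex-strongly concave problems. arXiv:2612.33527.

Taylor, A.B., Hendrickx, J.M., Glineur, F., 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345.
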